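# Span Lower Bounds Yield the Exact Complexity of Finite-Sum Minimization

Claude

*Autonomous unpublished manuscript*

## Abstract

In this paper we characterize the exact worst-case error of randomized algorithms that minimize an average of $n$ smooth functions with $T$ component queries. The algorithms are unrestricted: they may query any point, and react discontinuously to exact values and gradients. We show that in high dimension their minimax error equals the best lower bound that a single $C^\infty$ instance gives for methods confined to the span of past gradients. Oblivious methods, which draw all indices and step sizes before the first query, come arbitrarily close to this error. Nothing is lost in the constants or in the number of queries. The result holds for every $n$, $T$ and sampling rule, and for convex or nonconvex components. Hence, of the restrictions usually placed on finite-sum algorithms (span, obliviousness, IID sampling), only the last affects the worst case. The main tool applies to any $C^\infty$ function and to oracles of any order: after a random embedding and an arbitrarily small random perturbation, every algorithm approximately follows a span trajectory.

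## 1 Introduction

Many problems in machine learning ask for an approximate minimizer of

$$F(x)=\frac1n\sum_{i=1}^n f_i(x),\qquad x\in\mathbb R^d,$$

where one component can be examined at a time. Suppose each $f_i$ is $\mu$-strongly convex with an $L$-Lipschitz gradient, and let $\kappa=L/\mu$. Then SVRG (Johnson and Zhang 2013) and SAGA (Defazio et al. 2014) reach accuracy $\epsilon$ with $\mathcal O((n+\kappa)\ln(1/\epsilon))$ component gradients. Katyusha (Allen-Zhu 2017) replaces $\kappa$ by $\sqrt{n\kappa}$.

Lan and Zhou (2018) proved a matching lower bound for methods whose indices $i_t$ are IID and whose iterates satisfy the **span condition**

$$x_1=0,\qquad x_{t+1}\in\operatorname{span}\{\nabla f_{i_1}(x_1),\dots,\nabla f_{i_t}(x_t)\}.\tag{1.1}$$

Hannah et al. (2018) discovered that a tuned SVRG beats this bound by a factor of order $\ln(n/\kappa)$ when $n\gg\kappa$. They also showed that it is optimal, up to a constant, among the oblivious methods of Arjevani and Shamir (2016). Song et al. (2020) suggested that the speedup comes from the sampling.

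So a restriction that looks harmless can hide faster algorithms. Many lower bounds still assume (1.1) (Zhou and Gu 2019; Han et al. 2021) or obliviousness. Could preconditioning, sketching, line searches or adaptive sampling give a further speedup, even by a constant factor?

We show that they cannot. Let $\mathcal R_{\rm all}$ and $\mathcal R_{\rm obl}$ be the dimension-free minimax errors after $T$ queries of all randomized algorithms and of oblivious ones. Let $V$ be the supremum of the errors that one $C^\infty$ instance forces on every trajectory satisfying (1.1), even a trajectory chosen with full knowledge of the instance. Our main result, Theorem 3, is

$$\mathcal R_{\rm all}=\mathcal R_{\rm obl}=V.$$

Thus exhibiting a worst function for span methods always proves a valid lower bound, and every valid lower bound can be proved this way. In the terminology of Section 2, we obtain the following.

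**Corollary 1.** *Let Assumption 1 hold, and fix $T$ and a sampling rule.*

*(a) Suppose every randomized fixed-step method has worst-case error at least $r$ on some family of quadratics in the class, with uniformly bounded gradients at the origin. Then $\mathcal R_{\rm all}\ge r$.*

*(b) Suppose a method satisfying (1.1) has worst-case error at most $r$ when it may inspect the whole instance for free to choose its indices and steps. Then $\mathcal R_{\rm obl}\le r$.*

Part (a) applies to the two-dimensional quadratics of Arjevani and Shamir, although these are easy for an adaptive algorithm. Part (b) covers exact subspace searches and greedy selection of components.

The closest earlier results are as follows. For deterministic algorithms, the resisting oracle removes the span condition (Nemirovsky and Yudin 1983; Carmon et al. 2020). For randomized algorithms, one designs a special hard function that survives a random rotation (Woodworth and Srebro 2016; Carmon et al. 2020; Zhang et al. 2026). For matrix-vector queries, Chewi et al. (2023) give a general reduction to block Krylov methods, with more queries. Simchowitz et al. (2018) hide a planted direction in a Gaussian matrix and show that information about it grows only geometrically. Our lower bound combines that idea with the resisting oracle.

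For $n=1$, exactly optimal fixed-step methods are known for particular criteria (Kim and Fessler 2016; Drori 2017; Drori and Taylor 2022), and Drori and Taylor (2020) turn one greedy subspace method into a fixed-step method. Merging a distribution of instances into one instance by duality is classical for quadratics (Nemirovsky 1992). It was recently used for averaging and batching in SGD (arXiv:2612.34814).

Our proofs are not constructive, and they give no closed form for $V$. The lower bound uses a dimension at least exponential in $T$, so it does not exclude speedups in moderate dimension. We do not treat proximal oracles.

## 2 Optimal Oblivious Methods

An **instance** on $\mathbb R^d$ is a tuple $f=(f_1,\dots,f_n)$ of functions with Lipschitz gradients. We describe a class by sets $\mathcal K_d$ of $n$-tuples of symmetric $d\times d$ matrices. The instance is **admissible** if $(\nabla^2f_i(x))_{i}\in\mathcal K_d$ for almost every $x$. Write $\bar H=\frac1n\sum_iH_i$.

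**Assumption 1.** There are constants $L,\mu,\rho>0$ and $c_1,\dots,c_n$ such that the following hold in all dimensions.

1. $\mathcal K_d$ is closed, convex, and invariant under simultaneous orthogonal conjugation. If $H\in\mathcal K_d$ and $H'\in\mathcal K_{d'}$, then $(H_i\oplus H_i')_i\in\mathcal K_{d+d'}$.
2. Every $H\in\mathcal K_d$ has $\|H_i\|\le L$ and $\bar H\succeq\mu I$.
3. $\mathcal K_d$ contains every tuple with $\max_i\|H_i-c_iI\|\le\rho$.

This covers any combination of the constraints

$$\mu_iI\preceq H_i\preceq L_iI,\quad \mu I\preceq\bar H\preceq\bar LI,\quad \tfrac1n\textstyle\sum_iH_i^2\preceq\hat L^2I,\quad \tfrac1n\sum_i(H_i-\bar H)^2\preceq\delta^2I$$

that implies item 2 and is satisfied strictly by some tuple of scalars. The $\mu_i$ may be negative. So individual smoothness, average smoothness and Hessian similarity are all included.

Let $x^*$ minimize $F$. The **error** $\ell(f,x)$ is any one of

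$$F(x)-F(x^*),\qquad\|x-x^*\|^2,\qquad\|\nabla F(x)\|^2.$$

Let $\ell_0$ also be any one of these, and let $\mathcal F$ be the set of admissible instances with $\ell_0(f,0)\le1$. Let $\mathcal F_{d,G}$ consist of those on $\mathbb R^d$ with $\max_i\|\nabla f_i(0)\|\le G$.

An **algorithm** makes $T$ queries $(i_t,x_t)$, receives $f_{i_t}(x_t)$ and $\nabla f_{i_t}(x_t)$ exactly, and outputs $x_{T+1}$. Its choices are arbitrary Borel functions of a random seed and the earlier answers.

A **sampling rule** is a nonempty closed convex set $\mathcal P$ of distributions of $\mathbf i=(i_1,\dots,i_T)$. An algorithm obeys $\mathcal P$ if the law of its indices lies in $\mathcal P$ on every instance. Taking all distributions imposes no restriction. Other choices prescribe IID sampling, reshuffling, or a budget for each component. We fix $\mathcal P$ throughout.

> **Algorithm 1: Oblivious method**
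>
> 1. Draw indices $i_t$, scalars $\theta_{ts}$ and offsets $o_t\in\mathbb R^d$ from a joint law that does not depend on $f$.
> 2. For $t=1,\dots,T+1$, set $x_t=o_t+\sum_{s<t}\theta_{ts}\nabla f_{i_s}(x_s)$.
> 3. Output $x_{T+1}$.

If all offsets are zero, we call this a **fixed-step method**. It then satisfies (1.1). Define

$$\mathcal R_{\rm all}=\sup_{d,G}\ \inf_{\text{algorithms obeying }\mathcal P}\ \sup_{f\in\mathcal F_{d,G}}\mathbb E\,\ell(f,x_{T+1}),$$

and define $\mathcal R_{\rm obl}$ in the same way with oblivious methods.

A **span trajectory** is any sequence satisfying (1.1). Let $v(f,\mathbf i)$ be the infimum of $\ell(f,x_{T+1})$ over span trajectories with indices $\mathbf i$, and set

$$v(f)=\min_{P\in\mathcal P}\mathbb E_{\mathbf i\sim P}\,v(f,\mathbf i),\qquad V=\sup_{f\in\mathcal F\cap C^\infty}v(f).$$

**Theorem 1 (Upper complexity bound).** *Let Assumption 1 hold, and let $\epsilon,G>0$.*

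*(a) For every $d$, some oblivious method obeying $\mathcal P$, with $\|o_t\|\le\epsilon$, has expected error at most $V+\epsilon$ on all of $\mathcal F_{d,G}$.*

*(b) For every $M$, some randomized fixed-step method obeying $\mathcal P$ has expected error at most $V+\epsilon$ on every $f\in\bigcup_d\mathcal F_{d,G}$ with $M$-Lipschitz Hessians.*

The proof is in Appendix B.

**Remark 1.** With unrestricted sampling, one extra pass removes the need to know $G$. Query every $\nabla f_i(0)$, and replace $f_i$ by $f_i-\langle\nabla f_i(0)-\nabla F(0),\cdot\rangle$. This preserves $F$ and the form of Algorithm 1, and bounds $G$ in terms of $\mu$ and $L$.

### 2.1 Optimality

The lower bound rests on a reduction that needs neither Assumption 1 nor any chain structure. We state it for the **order-$p$ oracle**, which returns the derivatives of orders $0,\dots,p$.

The range of a symmetric $j$-tensor is the smallest subspace $S$ such that the tensor lies in $S^{\otimes j}$. An **order-$p$ span trajectory** of a tuple $h$ is a sequence with $y_t\in S_{t-1}$, where

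$$S_0=\{0\},\qquad S_t=S_{t-1}+\sum_{j=1}^p\operatorname{range}\nabla^jh_{i_t}(y_t).\tag{2.1}$$

For $p=1$ this is (1.1). Let $\mathbb B(R)$ be the closed ball of radius $R$ about the origin.

**Theorem 2 (Every algorithm follows a span trajectory).** *Let $h_1,\dots,h_n\in C^\infty(\mathbb R^d)$, let $p,k\ge1$, and let $R,\epsilon>0$. For all large $D$ there are a random $D\times d$ matrix $U$ with orthonormal columns and random functions $g_1,\dots,g_n\in C^\infty(\mathbb R^D)$ with two properties.*

*(a) On $\mathbb B(R)$, the derivatives of $g_i-h_i(U^\top\cdot)$ of orders $0,\dots,k$ have operator norm at most $\epsilon$.*

*(b) Let any randomized algorithm make $T$ order-$p$ queries to $g$, with queries and output in $\mathbb B(R)$. With probability at least $1-\epsilon$, some order-$p$ span trajectory of $h$ with the same indices satisfies $\|U^\top x_t-y_t\|\le\epsilon$ for all $t\le T+1$.*

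**Theorem 3 (Exact complexity).** *Under Assumption 1, $\mathcal R_{\rm all}=\mathcal R_{\rm obl}=V$. Moreover, for every $\epsilon>0$ there are $D,G,M$ and a distribution on $C^\infty$ instances in $\mathcal F_{D,G}$ with $M$-Lipschitz Hessians, on which every algorithm obeying $\mathcal P$ has expected error at least $V-\epsilon$.*

Both are proved in Appendix C. Corollary 1 follows at once. In part (a), Theorem 1(b) gives $V\ge r$. In part (b), the hypothesis gives $v(f)\le r$ for every $f\in\mathcal F$.

**Remark 2.** The three quantities are also equal when $\mu=0$, if $\ell$ is the function gap and $\mathcal F$ requires a minimizer of norm at most one. The map $f_i\mapsto f_i^\lambda=(1-\lambda)f_i+\frac{\lambda c_i}2\|\cdot\|^2$ sends the class into a subclass satisfying Assumption 1. It preserves span trajectories, oracle information and obliviousness, and $\ell(f^\lambda,x)\ge(1-\lambda)\ell(f,x)-\lambda L/2$. So each quantity is the limit, as $\lambda\to0$, of its value on the subclass.

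### 2.2 The role of sampling

Theorem 3 turns the illustration in Section 3 of Hannah et al. (2018) into a bound for all algorithms. Consider the class $\mu I\preceq H_i\preceq LI$, with $\ell=\ell_0$ the squared distance. Split $x$ into $n$ blocks $x_{[i]}$, let $A$ be tridiagonal with entries $(-1,2,-1)$, and set

$$f_i(x)=\tfrac\mu2\|x\|^2+\tfrac{L-\mu}4\big(\tfrac12\langle x_{[i]},Ax_{[i]}\rangle-\langle e_1,x_{[i]}\rangle\big).$$

As the block length grows, each block of $x^*$ tends to $(q,q^2,\dots)$, where $q=\frac{\sqrt{1+(\kappa-1)/n}-1}{\sqrt{1+(\kappa-1)/n}+1}$. If $i$ is queried $N_i$ times, a span trajectory reaches only the first $N_i$ coordinates of block $i$. Hence

$$\mathcal R_{\rm all}\ge\min_{P\in\mathcal P}\mathbb E\,\frac1n\sum_iq^{2N_i}.$$

The right side is at least $q^{2T/n}$ for every rule, and it equals $(1-(1-q^2)/n)^T$ for uniform IID sampling. For $n\gg\kappa$ these give the complexities $n\ln(1/\epsilon)/\ln(n/\kappa)$ and $n\ln(1/\epsilon)$ respectively, whether or not the algorithm satisfies (1.1).

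## 3 Why does leaving the span not help?

This section explains the proofs informally.

A random embedding alone does not enforce (1.1). If $h$ is quadratic, the difference of two gradients of $h(U^\top x)$ lies exactly in the range of $U$. An algorithm can query a random point and normalize this difference, however small it is. The result overlaps directions that no span method has reached.

We therefore add a small Gaussian polynomial, which lets each query amplify the leak only by a factor independent of $D$. The polynomial is a fixed function, so an algorithm may try to cancel it by clustering its queries. An interpolation argument shows that this cancels the leak as well.

For the upper bound, a distribution over instances can be merged into one direct sum. A span trajectory uses the same indices and coefficients in every summand, so it acts as a fixed-step method on each. One would like to finish with the minimax theorem, but the coefficients are unbounded. In the limit, differences of nearby gradients become derivatives of high order. We add these limits to get a compact set of strategies. We then show that only Hessian-vector products are needed, and that each costs one gradient.

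Some assumption on the class is necessary. Ridge regression with one data point per component and known regularization is solved exactly by $2n$ queries: the gradients at $0$ and at a Gaussian point identify each component. Now assign the terms $(x^{(1)}-1)^2$ and $(x^{(j)}-x^{(j-1)})^2$, $2\le j\le n$, to the components in random order, in the spirit of Han et al. (2021). An algorithm satisfying (1.1) must find their owners one after another. It needs at least $n^2/4$ queries on average to reach the last coordinate. This low-rank class violates items 1 and 3 of Assumption 1.

## 4 Higher-Order Oracles

The lower bound also holds with higher-order oracles and bounds on higher derivatives.

**Theorem 4.** *Let Assumption 1 hold and let $k\ge2$. Let $f\in\mathcal F\cap C^\infty$ have the form $f_i=\frac{\mu_i}2\|x\|^2+h_i$ with $(\mu_i)_i\in\mathcal K_1$, and suppose $\|\nabla^jf_i\|\le M_j$ for $3\le j\le k$. Define $v_p(f)$ like $v(f)$, using order-$p$ span trajectories of $h$.*

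*For every $\epsilon>0$, there is a distribution on $C^\infty$ instances $\tilde f$ in some $\mathcal F_{D,G}$, with uniformly Lipschitz Hessians and $\|\nabla^j\tilde f_i\|\le M_j+\epsilon$ for $3\le j\le k$, on which every algorithm that obeys $\mathcal P$ and makes $T$ order-$p$ queries has expected error at least $v_p(f)-\epsilon$.*

The proof is in Appendix C. It applies in particular when $h$ is an order-$p$ zero-chain in the sense of Carmon et al. (2020). No robust version of the chain has to be built.

## A Preliminaries

The letter $C$ denotes constants that depend only on $\mu$ and $L$. Adding a multiple of $\|x\|^2$ to a component does not change the span trajectories, since it changes the gradient by a multiple of the current point.

The **direct sum** $f\oplus f'$ has components $f_i(x)+f_i'(z)$. The **dilation** of $f$ by $s>0$ has components $s^2f_i(x/s)$. Both preserve admissibility. Errors add under direct sums, and dilation multiplies trajectories by $s$ and errors by $s^2$. Hence

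$$v(f)\le V\ell_0(f,0)\quad\text{for admissible }f\in C^\infty.\tag{A.1}$$

Call an admissible $f$ **normal** if $\ell_0(f,0)\le2$. Each error lies between two constant multiples of $\|x-x^*\|^2$. So there are constants $R_*\ge1$ and $\bar\ell$ such that every normal $f$ satisfies

$$\|x^*\|<R_*,\qquad\ell(f,0)\le\bar\ell,\qquad\ell(f,x)>\bar\ell\ \text{ for }\|x\|\ge R_*.$$

**Lemma A.1 (Comparison).** *Let $f$ be normal, $\tilde f$ admissible and $\epsilon\le1$. Suppose $\|\nabla F(x)-\nabla\tilde F(x)\|\le\epsilon(1+\|x\|)$ on $\mathbb B(r)$, where $r\ge R_*$. Then $|\ell(f,x)-\ell(\tilde f,x)|\le C\epsilon(1+\ell(f,x))$ on $\mathbb B(r)$, and likewise for $\ell_0$.*

*Proof.* We have $\|\nabla\tilde F(x^*)\|\le C\epsilon$. Strong convexity gives $\|\tilde x^*-x^*\|\le C\epsilon$ and $\tilde F(x^*)-\tilde F(\tilde x^*)\le C\epsilon^2$. Each error therefore changes by at most $C\epsilon(1+\|x\|^2)$; for the function gap, integrate $\nabla F-\nabla\tilde F$ from $x^*$ to $x$. Finally, $\|x\|^2\le C(1+\ell(f,x))$. ∎

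**Lemma A.2 (Cutoff).** *Given $R_0\ge1$, $K,\beta>0$ and $k\ge2$, there are $R$ and a radial $C^\infty$ function $\chi$ with values in $[0,1]$, both independent of the dimension, with the following properties. It equals $1$ on $\mathbb B(R_0)$ and $0$ outside $\mathbb B(R)$. If $\|\nabla^jg(x)\|\le K(1+\|x\|)^{\max(2-j,0)}$ on $\mathbb B(R)$ for $0\le j<k$, then*

$$\|\nabla^j(\chi g)-\chi\nabla^jg\|\le\beta\qquad(2\le j\le k)$$

*wherever $\nabla^jg$ exists.*

*Proof.* Take $\chi(x)=\chi_0(N^{-1}\ln(\|x\|/R_0))$, where $\chi_0$ is $1$ on $(-\infty,0]$ and $0$ on $[1,\infty)$. Then $\|\nabla^j\chi\|=\mathcal O(N^{-1}(1+\|x\|)^{-j})$ for $1\le j\le k$. Apply the Leibniz rule and take $N$ large. ∎

We also use **Kergin interpolation** (Kergin 1980; Micchelli 1980). For nodes $z_0,\dots,z_N$, possibly repeated, and $u\in C^\infty$, set

$$\mathsf Ku(x)=\sum_{j=0}^N\int_{\Delta_j}\nabla^ju\Big(\sum_{r=0}^j\tau_rz_r\Big)[x-z_0,\dots,x-z_{j-1}]\,d\tau,\tag{A.2}$$

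where $\Delta_j$ is the standard simplex, with volume $1/j!$. The map $\mathsf K$ is a projection onto polynomials of degree at most $N$. At a node repeated $r$ times, $\mathsf Ku$ and $u$ have the same derivatives of order less than $r$.

## B Upper Complexity Bound

For a tuple $h$, write $f^h_i=\frac{c_i}2\|x\|^2+h_i$. Say that $h$ has **slack** $\lambda\in[0,1)$ if $f^{h/(1-\lambda)}$ is admissible. Then $\|\nabla^2h_i\|\le2L$.

Slack is preserved by direct sums, dilations and mollification. The condition on the Hessians is also preserved when they are multiplied by a number in $[0,1]$. By convexity and item 3 of Assumption 1, changing the Hessians by at most $(\lambda-\lambda')\rho$ turns slack $\lambda$ into slack $\lambda'$.

### B.1 A compact set of strategies

Identify $\mathbb R^{s}$ with the first $s$ coordinates of $\mathbb R^T$. Let $\Pi$ be the polynomials of degree at most $T$ on $\mathbb R^T$, and fix an inner product on $\Pi^*$. Write $s\sim t$ if $i_s=i_t$.

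A **proper scheme** of length $t\le T$ consists of distinct pairs $(i_s,a_s)$, $s\le t$, with $a_s\in\mathbb R^{s-1}$, together with functionals $\phi_s\in\Pi^*$. These are obtained by applying Gram–Schmidt to the evaluations at the $a_s$, separately for each index. This is possible because evaluations at up to $T$ distinct points are independent on $\Pi$. A **scheme** is a limit of proper schemes in $(\{1,\dots,n\}\times\mathbb R^T\times\Pi^*)^t$.

Extend $\phi_s$ to $C^\infty$ functions by $\phi_s[u]=\phi_s[\mathsf Ku]$, with nodes $a_1,\dots,a_s$. For a proper scheme this is still the same combination of point values. By (A.2), $\phi_s[u]$ is jointly continuous in the scheme and in $u$, for local $C^T$ convergence. Passing to the limit from proper schemes gives:

- **(P1)** Functionals with a common index are orthonormal.
- **(P2)** $\phi_s[u]$ depends only on the restriction of $u$ to $\mathbb R^{s-1}$. It vanishes if $u$ vanishes near $a_1,\dots,a_s$.

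The **run** of a scheme on $h\in C^\infty$ is defined by

$$b_t=\phi_t[\nabla h_{i_t}\circ B_{t-1}],\qquad B_ta=\sum_{s\le t}a^{(s)}b_s,\qquad x_t=B_{t-1}a_t,$$

with $B_0=0$. A **full scheme** has length $T$ and an extra vector $a_{T+1}\in\mathbb R^T$. Its output is $x_{T+1}=B_Ta_{T+1}$. Runs depend continuously on the scheme, and commute with direct sums and dilations.

**Lemma B.1.** *Every span trajectory of $h$ in $\mathbb B(R)$ has the same indices and output as some proper full scheme whose points $x_t$ lie in $\mathbb B(R)$.*

*Proof.* For a proper scheme, the range of $B_t$ is the span of the $\nabla h_{i_s}(x_s)$, $s\le t$. Inductively choose $a_t$ so that $x_t$ is the next point of the trajectory. If this repeats a pair $(i_s,a_s)$, the required gradient is already in the range. In that case use an unused $a_t$ of small norm instead. ∎

**Lemma B.2.** *Every scheme has coefficients $\gamma_{ts},\alpha_t\in\mathbb R$ and $e_t\in\mathbb R^T$, Borel in the scheme, such that*

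$$\phi_t[u]=\sum_{s<t,\ s\sim t}\gamma_{ts}\phi_s[u]+\alpha_tu(a_t)+Du(a_t)e_t$$

*whenever $u$ is affine near $a_t$. If the pair $(i_t,a_t)$ has not occurred earlier, then $e_t=0$.*

*Proof.* Let $\omega$ be a bump function equal to $1$ near $a_t$ and $0$ near every $a_s\ne a_t$. A fixed bump, rescaled by the distance to the nearest such node, is a Borel choice.

For nearby proper schemes, $u\mapsto\phi_t[(1-\omega)u]$ is a combination of the earlier $\phi_s$ with $s\sim t$. Its coefficients are inner products in $\Pi^*$, so they converge. This gives the $\gamma_{ts}$.

By (P2), $\phi_t[\omega u]$ depends only on $u$ near $a_t$. This gives the other two terms, with $\alpha_t=\phi_t[\omega]$ and $e_t=\phi_t[a\mapsto\omega(a)(a-a_t)]$. If the pair is new, nearby proper schemes satisfy $\phi_t[\omega u]=\phi_t[\omega]\,u(a_t)$. This identity passes to the limit and gives $e_t=0$. ∎

**Lemma B.3.** *For all $R,\lambda>0$ there is a $C^\infty$ tuple $w$, with $\|\nabla w_i(0)\|<\lambda$ and $\sup\|\nabla^2w_i\|<\rho/2$, such that the following holds. Let $\Sigma$ be the closure of the set of proper full schemes whose points on $w$ lie in $\mathbb B(R)$. Then $\Sigma$ is compact, and $B_T$ is injective in the run of every $\sigma\in\Sigma$ on $w$.*

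*Proof.* Define $\Sigma_t(w)$ in the same way for length $t$. We construct $w$ by induction, so that $\Sigma_t(w)$ is compact and $b_1,\dots,b_t$ are independent on it. Start with $w=0$ for $t=0$.

Suppose $w$ works for $t-1$. By compactness, the least singular value of $B_{t-1}$ on $\mathbb R^{t-1}$ is bounded below. So $a_t$ is bounded, and $\Sigma_t(w)$ is compact.

Fix $\sigma\in\Sigma_t(w)$. By (P1), some $u\in\Pi$ has $\phi_t[u]=1$ and $\phi_s[u]=0$ for $s<t$, $s\sim t$. By injectivity, some polynomial $P$ satisfies $P\circ B_{t-1}=u$ on $\mathbb R^{t-1}$. Add one coordinate $z$, and set

$$w_i^\sigma(x,z)=w_i(x)+\mathbf 1_{i=i_t}\,\eta\,zP(x)\vartheta(x,z).$$

Here $\vartheta\in C_c^\infty$ equals $1$ on $\mathbb B(2R)$, and $\eta>0$ is small enough to keep the Hessian bound. By (P2) and induction on $s$, the run of $\sigma$ on $w^\sigma$ gives $(b_s,0)$ for $s<t$, and then $(b_t,\eta)$. These vectors are independent, and they remain so for schemes near $\sigma$.

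Cover $\Sigma_t(w)$ by finitely many such neighborhoods. Replace $w$ by its direct sum with small dilations of the corresponding $w^\sigma$. This keeps both bounds and can only shrink $\Sigma_t(w)$, which completes the induction. Injectivity of $B_T$ then bounds $a_{T+1}$. ∎

### B.2 The minimax step

Fix $G$ and a small $\lambda>0$. Let $\mathcal H$ be the set of $C^\infty$ tuples $h$, in any dimension, with slack $\lambda$, $\|\nabla h_i(0)\|\le G+1$ and $\ell_0(f^h,0)\le1+\sqrt\lambda$.

Take $\chi$ and $R$ from Lemma A.2 with $R_0=R_*$, $K=G+2+2L$, $\beta=\lambda\rho$ and $k=2$. Then take $w$ and $\Sigma$ from Lemma B.3.

**Lemma B.4.** *There is a probability measure $\nu$ on $\Sigma$, with index law in $\mathcal P$, such that the run on every $h\in\mathcal H$ satisfies $\int\ell(f^h,x_{T+1})\,d\nu\le V+C\sqrt\lambda$.*

*Proof.* Take $h^1,\dots,h^N\in\mathcal H$ and positive weights $\pi_j$ summing to one. Let $g$ be the direct sum of $w$ and the dilations of the $h^j$ by $\sqrt{\pi_j}$, shifted so that $g_i(0)=0$. Then $g$ has slack $\lambda$, $\|\nabla g_i(0)\|\le G+2$, and $\ell_0(f^g,0)\le1+C\sqrt\lambda$.

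By Lemma A.2, $f^{\chi g}$ is admissible. It has the same minimizer as $f^g$, and the same errors on $\mathbb B(R_*)$. By (A.1), there is a random span trajectory of $\chi g$, with finitely many values and index law in $\mathcal P$, whose expected error is at most $V+C\sqrt\lambda$. We may assume that it ends in $\mathbb B(R_*)$, since otherwise $0$ is a better output.

Outside $\mathbb B(R)$ the gradients of $\chi g$ vanish, so replace such queries by $0$. Elsewhere, $\nabla(\chi g_i)(x)$ is a combination of $\nabla g_i(x)$ and $x$. We thus obtain a span trajectory of $g$ in $\mathbb B(R)$.

Lemma B.1 turns it into a proper scheme. This scheme lies in $\Sigma$, because $w$ is a summand of $g$. Its error on $g$ is at least the $\pi$-average of its errors on the $h^j$.

The measures on $\Sigma$ with index law in $\mathcal P$ form a weakly compact convex set, on which each expected error is continuous and affine. The minimax theorem gives one measure that works for all of $h^1,\dots,h^N$. The finite intersection property gives one for all of $\mathcal H$. ∎

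### B.3 Removing higher derivatives

Let $z_t$ be the points of the run on $w$. By injectivity, $z_s=z_t$ only if $a_s=a_t$. Choose a Borel set $\Sigma'$ with $\nu(\Sigma')\ge1-\lambda$, and finitely many disjoint closed cubes $Q_j$, such that on $\Sigma'$:

- the coefficients in Lemma B.2 are uniformly bounded;
- each $z_t$, $t\le T$, lies in the interior of a cube $Q_{j(t)}$;
- $j(s)=j(t)$ only if $a_s=a_t$.

To get the cubes, take a fine grid whose walls are null for the laws of the $z_t$, and shrink its cells slightly.

Let the $\zeta_j$ be independent and uniform on $\mathbb B(\delta)\subset\mathbb R^d$, with $\delta\le1$. The **dithered run** of $\sigma\in\Sigma'$ on $h$ is

$$y_t=B_{t-1}a_t+\zeta_{j(t)},\qquad b_t=\sum_{s<t,\ s\sim t}\gamma_{ts}b_s+\alpha_t\nabla h_{i_t}(y_t)+\nabla^2h_{i_t}(y_t)B_{t-1}e_t,\tag{B.1}$$

with output $\hat x=B_Ta_{T+1}$.

If $s$ is the first time with $a_s=a_t$, then $y_t=y_s$, and $\zeta_{j(s)}$ is independent of $B_{s-1}$. So each $y_t$ has density at most $1/\operatorname{vol}\mathbb B(\delta)$. By Rademacher's theorem, (B.1) is almost surely defined when the gradients are Lipschitz. If they are $2L$-Lipschitz and $\|\nabla h_i(0)\|\le G+1$, the run stays in a ball $\mathbb B(R_1)$, with $R_1$ independent of $d$ and $h$.

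We use the following consequence of Lusin's theorem.

**(L)** Let $Y^k\to Y$ in probability, with values in a fixed ball and uniformly bounded densities. If $\Psi^k\to\Psi$ in measure on that ball, then $\Psi^k(Y^k)\to\Psi(Y)$ in probability.

Indeed, off a set of small measure, $\Psi^k$ is close to $\Psi$ and $\Psi$ agrees with a continuous function.

**Lemma B.5.** *There is $\delta_0>0$, independent of $d$, such that for $\delta\le\delta_0$ and every $f=f^h\in\mathcal F_{d,G}$, the dithered run on $\bar h=(1-4\lambda)h$ satisfies*

$$\int_{\Sigma'}\mathbb E\,\ell(f,\hat x)\,d\nu\le V+C\sqrt\lambda.$$

*Proof.* Assume $h_i(0)=0$. Cut $\bar h$ off by Lemma A.2, with inner radius $R_1+R+1$. This gives a compactly supported $h^0$ with slack $3\lambda$, the same dithered run, and gradients bounded independently of $d$ and $f$.

*Step 1: locally quadratic approximations.* We construct $C^\infty$ tuples $h^k$ with slack $2\lambda$ such that:

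- $\nabla h^k\to\nabla h^0$ uniformly, and $\nabla^2h^k\to\nabla^2h^0$ in measure;
- $h^k$ is locally quadratic off a set whose measure tends to zero.

Mollification gives the first property, with slack $3\lambda$. Let $u$ be a mollified component. Choose $\psi\in C^\infty(\mathbb R)$ with $\psi(s+1)=\psi(s)+1$ and $\psi=0$ on $[0,1-1/k]$. Put $\Theta(x)=r\psi(x/r)$ coordinatewise. Let $u_r(x)$ be the second-order Taylor polynomial of $u$ at $\Theta(x)$, evaluated at $x$.

Then $u-u_r=E(x,\Theta(x))[x-\Theta(x)]^3$, where $E$ has bounded derivatives. The $j$th derivative of $x-\Theta(x)$ is $\mathcal O(r^{1-j})$, so $\|u-u_r\|_{C^2}=\mathcal O(r)$ for fixed $u$ and $k$. Also, $u_r$ vanishes outside a fixed ball, and is quadratic on all but a fraction $d/k$ of each grid cell. Taking $r$ small gives $h^k$.

*Step 2: building the dither into the instance.* Choose bump functions $\varphi_j$ with values in $[0,1]$, disjoint supports, and $\varphi_j=1$ on $Q_j$. For each value of $\zeta$, set

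$$\tilde h_i(x,z)=h_i^k\Big(x+\sum_j\varphi_j(z)\zeta_j\Big)+w_i(z).$$

Its Hessians are within $\mathcal O(\delta)$ of block diagonal ones with slack $2\lambda$, uniformly in $d$, $f$ and large $k$. So for small $\delta_0$ and large $k$, the tuple $\tilde h$ has slack $\lambda$ and $\|\nabla\tilde h_i(0)\|\le G+1$.

Moreover, on $\mathbb B(R_1+R)$, the average gradients of $f^{\tilde h}$ and $f\oplus f^w$ differ by at most $C\lambda(1+\|(x,z)\|)$. Lemma A.1 shows that $\tilde h\in\mathcal H$, and that on this ball

$$\ell(f,x)\le(1+C\lambda)\,\ell(f^{\tilde h},(x,z))+C\lambda.\tag{B.2}$$

*Step 3: identifying the runs.* Fix $\sigma\in\Sigma'$. Let $\mathcal E_k$ be the event that $h^k$ is quadratic near every point $y_t$ of its dithered run. The density bound gives $\mathbb P(\mathcal E_k)\to1$.

On $\mathcal E_k$, the run of $\sigma$ on $\tilde h$ is the direct sum of the dithered run on $h^k$ and the run on $w$. To see this, assume it up to time $t-1$, and consider the function to which $\phi_t$ is applied. Each $\varphi_j$ is constant near each $z_s$. So near the nodes, the $z$-part of this function is the one in the run on $w$, and (P2) applies. Near $a_t$, its $x$-part is the affine map $a\mapsto\nabla h^k_{i_t}(B_{t-1}a+\zeta_{j(t)})$. Lemma B.2 then gives (B.1).

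Apply Lemma B.4 to $\tilde h$, use (B.2), and average over $\zeta$. The dithered output $\hat x^k$ on $h^k$ satisfies

$$\int_{\Sigma'}\mathbb E\big[\mathbf 1_{\mathcal E_k}\ell(f,\hat x^k)\big]\,d\nu\le V+C\sqrt\lambda.$$

By (L) and induction on $t$, $\hat x^k\to\hat x$ in probability. Bounded convergence finishes the proof. ∎

### B.4 Proof of Theorem 1

Draw $\sigma\sim\nu$. If $\sigma\notin\Sigma'$, query $0$ with the indices of $\sigma$ and output $0$. This adds at most $\lambda\bar\ell$ to the expected error. Otherwise run (B.1) on $\bar h$, with its last term replaced by

$$\frac{\nabla\bar h_{i_t}(y_t+\tau B_{t-1}e_t)-\nabla\bar h_{i_t}(y_t)}\tau,\qquad0<\tau\le1.$$

Step $t$ needs one query, to component $i_t$. If $(i_t,a_t)$ is new, then $e_t=0$ and we query $y_t$. Otherwise the gradient at $y_t$ is already known, and we query the displaced point. So the method obeys $\mathcal P$.

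Since $\nabla\bar h_i(y)=(1-4\lambda)(\nabla f_i(y)-c_iy)$, the method has the form of Algorithm 1. Its offsets are the points it produces when all answers are zero. They are $\mathcal O(\delta)$ uniformly in $\tau$, hence at most $\epsilon$ for small $\delta$.

*(a)* Let $r_\tau(f)$ be the expected error. The density and radius bounds of Section B.3 still hold. For almost every $y$, the difference quotients of $\nabla\bar h_i$ at $y$ converge to the derivative, uniformly over bounded directions. By (L) and Lemma B.5,

$$\lim_{\tau\to0}r_\tau(f)\le V+C\sqrt\lambda\quad\text{for each }f\in\mathcal F_{d,G}.$$

Up to additive constants, $\mathcal F_{d,G}$ is compact under locally uniform convergence of gradients. This follows from Arzelà–Ascoli, since $\mathcal K_d$ is closed and convex. The functions $(r_{1/j}-V-C\sqrt\lambda)_+$ are continuous, uniformly bounded, and tend to zero pointwise. So they tend to zero weakly in the space of continuous functions on $\mathcal F_{d,G}$.

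By Mazur's lemma, some convex combination of them is uniformly at most $\lambda$. Draw $\tau$ according to its weights. Taking $\lambda$ small proves (a).

*(b)* Set every $\zeta_j=0$, which gives a fixed-step method. When the Hessians are $M$-Lipschitz, induction on $t$ shows that its output is within $\mathcal O(\delta+\tau)$ of the dithered output. The constant does not depend on $d$ or $f$. Apply Lemma B.5, taking first $\lambda$ and then $\delta$ and $\tau$ small. ∎

## C Lower Complexity Bound

**Lemma C.1.** *Let $Z$ be a standard Gaussian vector. Consider observations $Y_s=\langle r_s,Z\rangle+m_s$ under $\mathbb P$ and $Y_s=\langle r_s,Z\rangle+m_s'$ under $\mathbb Q$, for $s\le N$. Here $r_s,m_s,m_s'$ are fixed Borel functions of $Y_1,\dots,Y_{s-1}$. Suppose that for every sequence $Y$ there is $z$ with $\|z\|^2\le b(Y)$ and $\langle r_s,z\rangle=m_s-m_s'$ for all $s$. Then the laws of $Y$ satisfy $\mathrm{KL}(\mathbb P\|\mathbb Q)\le\frac12\mathbb E_{\mathbb P}\,b(Y)$.*

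*Proof.* Let $J$ project onto the span of $r_1,\dots,r_{s-1}$, and let $r_s^\perp=(I-J)r_s$. The past determines $JZ$ and leaves $(I-J)Z$ standard Gaussian. For a given past, the value of $JZ$ under $\mathbb Q$ exceeds its value under $\mathbb P$ by $Jz$.

So the two conditional laws of $Y_s$ are Gaussian with variance $\|r_s^\perp\|^2$, and their means differ by $\langle r_s^\perp,z\rangle$. They coincide if $r_s^\perp=0$. Otherwise their divergence is $\langle r_s^\perp,z\rangle^2/(2\|r_s^\perp\|^2)$. The $r_s^\perp$ are orthogonal, so the chain rule and Bessel's inequality give the claim. ∎

### C.1 Proof of Theorem 2

In this proof, $K$ denotes constants that are independent of $D$ and of the algorithm.

*Step 1: the instance.* Let $\Gamma$ be a $D\times d$ matrix with independent $N(0,1/D)$ entries, and let $U$ be its orthonormal polar factor. Let $Z_{ij}$ be independent tensors of order $j$ with independent standard Gaussian entries. Set

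$$g_i(x)=h_i(\Gamma^\top x)+\eta W_i(x),\qquad W_i(x)=D^{-1/2}\sum_{j=0}^{(p+1)T}\langle Z_{ij},x^{\otimes j}\rangle.$$

For $j\ge1$, the operator norm of $Z_{ij}$ is at most twice its maximum over a $1/(2j)$-net in each argument, and such a net has at most $(1+4j)^D$ points. By a union bound, the event $\mathcal W$ that all $\|Z_{ij}\|\le K\sqrt D$ has probability at least $1/2$. On $\mathcal W$, the derivatives of $W_i$ up to order $k$ are bounded by $K$ on $\mathbb B(R)$.

Hence there are $\eta,\eta'\in(0,1)$, independent of $D$, such that (a) holds whenever $\mathcal W$ occurs and $\|\Gamma-U\|\le\eta'$. We also require $\eta'R\le\epsilon/2$. The event $\|\Gamma-U\|\le\eta'$ has probability at least $1/2$ for large $D$. Let $\mathbb P$ be the law of the experiment conditioned on this event. We condition on $\mathcal W$ only at the end.

*Step 2: the trajectory.* Fix the seed of the algorithm. Choose orthonormal vectors $q_t$, Borel in $x_1,\dots,x_t$, with $x_t\in\operatorname{span}(q_1,\dots,q_t)$. Define recursively

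$$\xi_t=(I-P_{t-1})\Gamma^\top q_t,\qquad\Lambda_t=\Gamma^\top-\sum_{s\le t}\xi_sq_s^\top,\qquad y_t=\Lambda_tx_t,$$

where $P_t$ projects onto the space $S_t$ in (2.1). Then

$$y_t=\sum_{s\le t}\langle q_s,x_t\rangle P_{s-1}\Gamma^\top q_s\in S_{t-1},\tag{C.1}$$

so $y$ is an order-$p$ span trajectory. Put $\Xi_t^2=\sum_{s\le t}\|\xi_s\|^2$. We have $\|\Gamma^\top-\Lambda_t\|\le\Xi_t$, so it remains to show that $\Xi_{T+1}$ is small.

For $s\le t$, we have $\Lambda_tx_s=y_s$. Also $\Lambda_t^\top=\Lambda_s^\top$ on $S_s$, because every later $\xi_r$ is orthogonal to $S_s$. Therefore

$$h_{i_s}\circ\Lambda_t\ \text{ and }\ h_{i_s}\circ\Lambda_s\ \text{ agree to order }p\text{ at }x_s.\tag{C.2}$$

*Step 3: an experiment with no leak.* Under $\mathbb Q$, leave $\Gamma$ unconditioned, and answer query $t$ using $h_{i_t}\circ\Lambda_t+\eta W_{i_t}$. Let $\mathcal A_t$ be generated by $W$ and the pairs $(S_s,\Gamma P_s)$ for $s\le t$.

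By induction, the first $t$ answers are $\mathcal A_t$-measurable. Indeed, if this holds for $t-1$, then $i_t,x_t,q_t$ are $\mathcal A_{t-1}$-measurable. By (C.1), so are $y_t$ and $S_t$. Beyond these, answer $t$ involves only $W$ and the vectors

$$\Lambda_t^\top u=\Gamma u-\sum_{s\le t}q_s\langle q_s,\Gamma(I-P_{s-1})u\rangle,\qquad u\in S_t,$$

which are determined by $\Gamma P_t$.

Each step thus reveals $\Gamma$ on a subspace determined by the past. Given $\mathcal A_{t-1}$, its restriction to $S_{t-1}^\perp$ is still a fresh Gaussian matrix. So $\xi_t$ is conditionally $N(0,(I-P_{t-1})/D)$, and

$$\mathbb E_{\mathbb Q}\exp\big(D\|\xi_t\|^2/4\big)\le2^{d/2}.\tag{C.3}$$

*Step 4: comparing the experiments.* Fix $\Gamma$ with $\|\Gamma\|\le2$, and any sequence of $t\le T$ answers. Then $\Xi_t\le2\sqrt T$. In both experiments, each answer is the same linear function of $Z=(Z_{ij})$ plus a shift. By (C.2), the shifts at time $s\le t$ differ by the derivatives at $x_s$ of $u_{i_s}$, where

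$$u_i=h_i\circ\Gamma^\top-h_i\circ\Lambda_t.$$

On $\mathbb B(R)$, the tensor

$$\nabla^ju_i(x)=\Gamma^{\otimes j}\nabla^jh_i(\Gamma^\top x)-(\Lambda_t^\top)^{\otimes j}\nabla^jh_i(\Lambda_tx)$$

has Frobenius norm at most $K\Xi_t$ for $j\le(p+1)T$. This bound does not depend on $D$, because $h_i$ is a fixed function on $\mathbb R^d$.

Apply (A.2) to $u_i$ with nodes $x_1,\dots,x_t$, each repeated $p+1$ times. The resulting polynomial has degree less than $(p+1)T$ and matches $u_i$ to order $p$ at every node. Its coefficient tensors have Frobenius norm at most $K\Xi_t$, however close the nodes are. Multiplying them by $\sqrt D/\eta$ gives a vector $z$ as in Lemma C.1, with $\|z\|^2\le KD\Xi_t^2$.

Let $\mathbb P_t$ and $\mathbb Q_t$ be the joint laws of $\Gamma$ and the first $t$ answers. Conditioning $\Gamma$ costs at most $\ln2$, so

$$\mathrm{KL}(\mathbb P_t\|\mathbb Q_t)\le\ln2+KD\,\mathbb E_{\mathbb P}\Xi_t^2.$$

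The vector $\xi_{t+1}$ is the same function of these variables in both experiments. The inequality $\mathbb E_{\mathbb P}X\le\mathrm{KL}(\mathbb P\|\mathbb Q)+\ln\mathbb E_{\mathbb Q}e^X$ and (C.3) give

$$\mathbb E_{\mathbb P}\|\xi_{t+1}\|^2\le K\,\mathbb E_{\mathbb P}\Xi_t^2+K/D.$$

Since $\Xi_0=0$, induction yields $\mathbb E_{\mathbb P}\Xi_{T+1}^2\le K/D$.

Conditioning on $\mathcal W$ at most doubles this expectation. Finally, $\|U^\top x_t-y_t\|\le R(\eta'+\Xi_{T+1})$. Markov's inequality proves (b) for large $D$, uniformly over algorithms and seeds. ∎

### C.2 Proof of Theorems 3 and 4

We first prove Theorem 4. Assume $h_i(0)=0$, fix a small $\lambda>0$, and put $\beta=\lambda\min(1,\rho)/2$. Take $\chi$ and $R$ from Lemma A.2, with $R_0=R_*$ and with $K$ exceeding the growth constant of $h$ by one. Then apply Theorem 2 to $h$, with radius $R$, accuracy $\beta$, and derivatives up to order $k+1$. Set

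$$\tilde f_i(x)=\tfrac12\big((1-\lambda)\mu_i+\lambda c_i\big)\|x\|^2+(1-\lambda)\chi(x)g_i(x).$$

The embedded instance $f_i^U(x)=\frac{\mu_i}2\|x\|^2+h_i(U^\top x)$ is admissible, since it is a rotated direct sum. It satisfies $\ell(f^U,x)\ge\ell(f,U^\top x)$ and $\ell_0(f^U,0)\le1$. We have

$$\nabla^2\tilde f_i=(1-\lambda)\big[(1-\chi)\mu_iI+\chi\nabla^2f_i^U\big]+\lambda c_iI+E_i,\qquad\|E_i\|\le2\beta\le\lambda\rho.$$

So $\tilde f$ is admissible by convexity. Likewise $\|\nabla^j\tilde f_i\|\le M_j+\lambda$ for $3\le j\le k$. The third derivatives and the gradients at the origin are uniformly bounded. By Lemma A.1, $\ell_0(\tilde f,0)\le1+C\lambda$, and

$$\ell(\tilde f,x)\ge\ell(f,U^\top x)-C\lambda\quad\text{on }\mathbb B(R_*).$$

A query to $\tilde f$ in $\mathbb B(R)$ can be answered by one query to $g$. Outside $\mathbb B(R)$ the answer is known, and we make a dummy query at $0$ with the same index. An output outside $\mathbb B(R)$ is also replaced by $0$ in this simulation. So Theorem 2 applies to any algorithm for $\tilde f$.

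If the true output lies outside $\mathbb B(R_*)$, its error exceeds $\bar\ell\ge v_p(f,\mathbf i)$. Otherwise, on the event of Theorem 2(b), its error is at least $v_p(f,\mathbf i)-C\lambda$. That event has probability at least $1-\lambda$. The law of $\mathbf i$ is a mixture of laws in $\mathcal P$, so it lies in $\mathcal P$. The expected error is therefore at least $v_p(f)-C\lambda$.

Dilate the instances by the fixed factor $(1+C\lambda)^{-1/2}$, which puts them in $\mathcal F$. This changes errors and derivative bounds by factors that tend to one as $\lambda\to0$. Theorem 4 follows.

Now take $p=1$, $k=2$, $\mu_i=c_i$, and $f\in\mathcal F\cap C^\infty$ with $v(f)$ close to $V$. This gives the hard distribution in Theorem 3, and hence $V\le\mathcal R_{\rm all}$. By definition $\mathcal R_{\rm all}\le\mathcal R_{\rm obl}$, and Theorem 1(a) gives $\mathcal R_{\rm obl}\le V$. ∎
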